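# When Higher Order Influence Functions Hurt Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $t$-fold cross-validation error of a kernel-based algorithm can be approximated from one fit by a Taylor expansion in Bouligand influence functions (BIFs). We ask when raising the order $r$ of this expansion improves it. Let $n$ be the sample size, $\lambda$ the regularization parameter and $b=1/(tn\lambda^{3/2})$. For smooth losses with curvature bounded below at the fitted values, and for $\lambda$ roughly between $t/n$ and $(tn)^{-1/2}$, we show that the worst-case discrepancy at every order $r\ge2$ is $(tn\lambda)^{-1}b^{\lfloor r/2\rfloor-1}\min\{1,b\}$, up to logarithmic factors. Higher orders therefore help above $\lambda=(tn)^{-2/3}$ and hurt below it. For fixed $t$, orders four and five can diverge once $\lambda\ll n^{-4/5}$, while the first three orders remain consistent. The lower bound holds with the Gaussian kernel and independent data, for every non-quadratic analytic classification loss of positive curvature. Below the threshold, no use of the BIFs improves on the first order rate. A fixed-Hessian iteration of the same cost avoids the divergence.

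**Index Terms**—Cross-validation, Bouligand influence function, Taylor expansion, lower bounds, kernel methods

## 1 Introduction

In $t$-fold cross-validation (CV), every candidate model is trained $t$ times. Liu et al. [1] avoid this for kernel-based algorithms. They regard the removal of a fold as a contamination of the sample distribution and expand the fitted function in the amount of contamination. The coefficients are the Bouligand influence function (BIF) [2] and its higher order versions, which need only the full-data fit. Truncating at order $r$ gives the BIF criterion.

The order appears to be a simple trade between time and accuracy. The error bound in [1] decays factorially in $r$, and the experiments there use $r=5$. That bound, however, assumes that one constant bounds the BIFs of all orders, and it does not say how this constant depends on $n$ and $\lambda$. The recursion for the BIFs is derived for losses with zero third derivative, a restriction that Remark 2 of [1] describes as a convenience.

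We ask for which $n$, $t$ and $\lambda$ a higher order gives a better approximation. The answer has a phase transition, and the third derivative of the loss decides whether it occurs.

### 1.1 Related Work

#### 1.1.1 Approximate CV

Debruyne et al. [3] used higher order influence functions for leave-one-out CV. The closest general analysis is that of Giordano, Jordan and Broderick [4], who bound the remainder at every order. Their Condition 1 involves the squared norm of the inverse Hessian times the change in the gradient. With the worst-case values $\lambda^{-2}$ and $(tn)^{-1/2}$, it requires $\lambda\gtrsim(tn)^{-1/4}$. They leave a better dependence on dimension to future work.

Wilson, Kasy and Mackey [5] prove upper bounds for higher order models of the objective. Gunn [6] uses high order expansions for data deletion under a stability assumption. Rubinstein and Hopkins [7] give matching bounds for the first order approximation and for one Newton step, in logistic regression with Gaussian features, when the dimension and the number of deleted points are below $\sqrt n$. We know of no earlier matching bounds at all orders.

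#### 1.1.2 Expansions of M-Estimators

In dimension $p$, the condition $p^{3/2}\ll n$ appears in the work of Portnoy [8], Mammen [9], Lin et al. [10] and Spokoiny [11]. Our threshold has this form with $p=1/\lambda$, and the accumulation of second order bias in one direction, which drives our example, is known from this literature. Spokoiny [11] asks whether higher order expansions can relax the condition. We answer the analogous question for the BIF criterion in the negative, and find the rate at which higher orders deteriorate.

### 1.2 Contributions

1) We bound the discrepancy at every order, for every bounded kernel, down to $\lambda=t\log^5n/n$ (Theorem 1).

2) We prove a matching lower bound (Theorem 2). For fixed $t$ and $\lambda=n^{-\alpha}$, orders $2k$ and $2k+1$ are consistent exactly when $\alpha<2k/(3k-1)$.

3) We show that for $\lambda\ll(tn)^{-2/3}$ the first order criterion is optimal, up to logarithms, among all rules based on BIFs (Theorem 3).

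4) We analyze a criterion of the same cost that equals the BIF criterion for the square loss and is consistent at every order for smooth losses (Theorem 4).

### 1.3 Outlines

Section 2 fixes notation. Sections 3 and 4 give the upper and lower bounds, Section 5 treats the stable criterion, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries and Notations

Let $\mathcal S=\{(\mathbf x_j,y_j)\}_{j=1}^n$ be a sample. Let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)\le1$ and reproducing kernel Hilbert space $\mathcal H$, and put $\Phi_j=\kappa(\mathbf x_j,\cdot)$. The loss $\ell$ is convex and differentiable in its second variable. For $0<\lambda\le1$, define

$$f_{\mathbb P}=\arg\min_{f\in\mathcal H}\ \mathbb E_{\mathbb P}\,\ell(y,f(\mathbf x))+\lambda\|f\|_\kappa^2 .$$

The full-data fit is $\hat f=f_{\mathbb P_{\mathcal S}}$, where $\mathbb P_{\mathcal S}$ is the sample distribution.

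Let $t\ge2$ divide $n$, and let $\mathcal S_1,\dots,\mathcal S_t$ be a uniformly random partition of the indices into folds of size $l=n/t$. For a given fold $\mathcal S_i$, put $\xi_j=-1$ if $j\in\mathcal S_i$ and $\xi_j=1/(t-1)$ otherwise. Let $\mathbb P_z$ give mass $(1+z\xi_j)/n$ to point $j$. Then $\mathbb P_z=(1-\epsilon)\mathbb P_{\mathcal S}+\epsilon\mathbb P_{\mathcal S_i}$ with $\epsilon=z/(1-t)$, and $\mathbb P_1$ omits the fold.

The $s$th order BIF is the $s$th derivative of $f_{\mathbb P_z}$ with respect to $\epsilon$ at $0$. Suppressing the fold index, we write

$$u_s=\frac{\mathrm{BIF}_s}{s!\,(1-t)^s},\qquad u^*=f_{\mathbb P_1}-\hat f .$$

Thus $u_s$ is the coefficient of $z^s$ in $f_{\mathbb P_z}$. For a validation loss $V$ that is 1-Lipschitz in its second variable, the CV error is

$$\mathrm{CV}_t=\frac1n\sum_{i=1}^t\sum_{j\in\mathcal S_i}V\big(y_j,(\hat f+u^*)(\mathbf x_j)\big).\tag{1}$$

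The criterion $\mathrm{BIF}_t^r$ of [1] replaces $u^*$ in (1) by $u_1+\dots+u_r$.

**Definition 1.** *Put $\ell_j(s)=\ell(y_j,\hat f(\mathbf x_j)+s)$. Given $r$, the fit is $M$-regular if on $[-1,1]$ every $\ell_j$ is of class $C^{r+2}$, with $\ell_j''\ge1/M$ and $|\ell_j^{(m)}|\le M$ for $1\le m\le r+2$.*

This can be checked from the single fit. For the logistic loss it asks that the fitted values be bounded, and for the square loss that the residuals be bounded.

We write $u(j)=u(\mathbf x_j)$ and multiply vectors entrywise. For $\mathbf h\in\mathbb R^n$, define

$$L=2\lambda I+\frac1n\sum_j\ell_j''(0)\,\Phi_j\otimes\Phi_j,\qquad G[\mathbf h]=-L^{-1}\frac1n\sum_jh_j\Phi_j .$$

Let $N_j(s)=\ell_j'(s)-\ell_j'(0)-\ell_j''(0)s$, and let $N(u)$ and $\ell'(u)$ be the vectors with entries $N_j(u(j))$ and $\ell_j'(u(j))$. Subtracting the stationarity equations at $z$ and at $0$ shows that $u=f_{\mathbb P_z}-\hat f$ solves

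$$u=T_z(u):=G\big[N(u)+z\,\xi\,\ell'(u)\big].\tag{2}$$

For a regular fit, $u_1,\dots,u_r$ exist by the implicit function theorem.

Throughout the paper,

$$\eta=(tn\lambda)^{-1/2},\qquad b=\frac{\eta^2}{\sqrt\lambda}=\frac1{tn\lambda^{3/2}},\qquad k=\lfloor r/2\rfloor,$$

and we assume

$$n\lambda\ge t\log^5n.\tag{3}$$

## 3 Upper Bound for the BIF Criterion

**Theorem 1.** *There are $C$ and $n_0$, depending only on $r$ and $M$, such that the following holds. If $n\ge n_0$ and the fit is $M$-regular, then with probability at least $1-1/n$ over the partition,*

$$|\mathrm{CV}_t-\mathrm{BIF}_t^1|\le C\eta^2\log^4n,$$

*and, for $r\ge2$,*

$$|\mathrm{CV}_t-\mathrm{BIF}_t^r|\le C\,\eta^2\,b^{k-1}\min\{1,\eta+b\}\,\log^{4k+4}n .$$

Appendix A contains the proof. The bound assumes no model for the data and does not depend on the dimension. When $\lambda\le(tn)^{-1/2}$ we have $\eta\le b$, so the rate is $\eta^2b^{k-1}\min\{1,b\}$.

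## 4 Lower Bounds

### 4.1 The BIF Criterion

Call a loss *admissible* if $\ell(y,u)=\varphi(yu)$ for $y=\pm1$, where $\varphi$ is real analytic on $\mathbb R$, $\varphi''>0$ and $\varphi'(0)<0$. The logistic, exponential and square losses are admissible.

**Theorem 2.** *Let $\ell$ be admissible and not quadratic. Let $V$ be the hinge loss, or let $V=\ell$ if $\ell$ is 1-Lipschitz. Let $\kappa(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2)$ and $r\ge2$. There are $c,M>0$, depending only on $\ell$, $V$ and $r$, with the following property.*

*For all sequences $t=t_n$ and $\lambda=\lambda_n$ that satisfy (3) and $\lambda\le(tn)^{-1/2}\log^{-3}n$, there are distributions $\mathbb D_n$ in dimension $O(1/\lambda)$ such that, for an i.i.d. sample of size $n$ from $\mathbb D_n$, with probability tending to one the fit is $M$-regular and*

$$|\mathrm{CV}_t-\mathrm{BIF}_t^r|\ge c\,\eta^2\,b^{k-1}\min\{1,b\}.$$

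Appendix B contains the proof, whose idea is as follows. The input is a dummy-coded categorical variable. Its baseline category, the *hub*, has kernel value about $\sqrt\lambda$ with each of about $1/\lambda$ other categories, the *leaves*. Removing a fold gives each leaf a second order bias of size $\eta^2$, and these biases add up to a force of size $b$ on the hub. The hub responds through the proximal map of the loss and passes a fraction $\sqrt\lambda$ of its response back to every leaf. The criterion in effect replaces the proximal map by its Taylor polynomial of degree $k$, evaluated at distance $b$.

Call a criterion *consistent* if, for every $M$, its discrepancy tends to zero in probability, uniformly over kernels and samples with an $M$-regular fit. Theorems 1 and 2 give the following.

**Corollary 1.** *Let $\ell$, $V$ and $r$ be as in Theorem 2. Fix $t$ and let $\lambda=n^{-\alpha}$ with $1/2<\alpha<1$. Then $\mathrm{BIF}_t^r$ is consistent if and only if $\alpha<2k/(3k-1)$.*

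TABLE 1. Worst-Case Discrepancy for $\lambda=n^{-\alpha}$, up to Logarithms

| Order | $\alpha=0.6$ | $\alpha=2/3$ | $\alpha=0.9$ | Consistent for |
|---|---|---|---|---|
| 2, 3 | $n^{-0.5}$ | $n^{-1/3}$ | $n^{-0.1}$ | $\alpha<1$ |
| 4, 5 | $n^{-0.6}$ | $n^{-1/3}$ | $n^{0.25}$ | $\alpha<4/5$ |
| 6, 7 | $n^{-0.7}$ | $n^{-1/3}$ | $n^{0.6}$ | $\alpha<3/4$ |

### 4.2 Other Criteria Based on BIFs

One might try to repair the criterion by choosing the order from the data or by resumming the series. Over smooth losses, this cannot beat the first order rate when $b$ is large.

**Theorem 3.** *Let $\ell=V$ be the logistic loss, let $\kappa$ be the Gaussian kernel, and suppose $b\to\infty$. There are a smooth convex loss $\tilde\ell$, constants $c,M>0$ and distributions $\mathbb D_n$ such that the following holds with probability tending to one. Training with $\ell$ and with $\tilde\ell$ gives the same $M$-regular fit and the same BIFs of all orders for all folds, but the two CV errors differ by at least $c\eta^2$.*

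See Appendix C for the proof. A rule that sees the training loss only through the fit and the BIFs therefore errs by at least $c\eta^2/2$ for one of the two losses. By Theorem 1, the first three orders attain this rate up to logarithms.

## 5 A Stable Criterion

Instead of expanding (2) in $z$, we iterate it at $z=1$:

$$v_0=0,\qquad v_{s+1}=T_1(v_s).$$

Let $\mathrm{FH}_t^r$ be (1) with $u^*$ replaced by $v_r$. This fixed-Hessian iteration is the classical chord method [12], and related multistep schemes are used for the bootstrap [13]. Like $\mathrm{BIF}_t^r$, it needs one factorization of $L$ and $r$ applications of $G$ per fold.

**Theorem 4.** *In the setting of Theorem 1, suppose also that every $\ell_j'$ is $M$-Lipschitz on $\mathbb R$. With probability at least $1-1/n$,*

$$|\mathrm{CV}_t-\mathrm{FH}_t^r|\le C\,\eta^2\min\{1,\eta+b\}^{r-1}\log^{4r}n .$$

*For a quadratic loss, $\mathrm{FH}_t^r=\mathrm{BIF}_t^r$ and the bound improves to $C(\eta\log^2n)^{r+1}$.*

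The proof is in Appendix D. For $\eta\le b\le1$, the iteration gains a factor $b$ at every step, while the BIF criterion gains it at every second step. For $b>1$, its rate does not deteriorate with $r$. Combining Theorem 4 with Corollary 1 characterizes the square loss.

**Corollary 2.** *Let $\ell$ be admissible, let $V$ be the hinge loss, and fix $t$ and $r\ge4$. Then $\mathrm{BIF}_t^r$ is consistent for every $\lambda=n^{-\alpha}$ with $0<\alpha<1$ if and only if $\ell$ is quadratic.*

## 6 Conclusion

We determined the worst-case accuracy of the BIF criterion at every fixed order, up to logarithms. For non-quadratic losses, three is the largest order that is consistent for all $\lambda=n^{-\alpha}$ with $\alpha<1$. A fixed-Hessian iteration is consistent at every order.

These are worst-case asymptotic results, and we have not measured the effect on real data. The dimension in our examples grows with $n$. The analysis does not cover bounded $n\lambda$, or the piecewise quadratic SVM losses, which are not regular.

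## Appendix A: Proof of Theorem 1

Constants in $\lesssim$ depend only on $r$ and $M$. Put $\theta=\eta\log^2n$ and $\beta=\theta^2/\sqrt\lambda=b\log^4n$. By (3), $t\theta\le(\log n)^{-1/2}$.

We work in the span of the $\Phi_j$, with

$$\|u\|_\infty=\max_j|u(j)|,\qquad\|u\|_2^2=\frac1n\sum_ju(j)^2,\qquad\|u\|_L^2=\langle u,Lu\rangle_\kappa .$$

Then $\|u\|_\infty\le\|u\|_\kappa\le\lambda^{-1/2}\|u\|_L$ and $\|u\|_2\le\sqrt M\|u\|_L$. Moreover,

$$\|G[\mathbf h]\|_L=\sup_{\|w\|_L\le1}\Big|\frac1n\sum_jh_jw(j)\Big|\le\sqrt M\|\mathbf h\|_2.\tag{4}$$

We prove probability bounds for independent $\xi_j$, equal to $-1$ with probability $1/t$ and to $1/(t-1)$ otherwise. These have mean zero and variance $1/(t-1)$. An estimate holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-4})$.

Exactly $l$ of the $\xi_j$ equal $-1$ with probability at least $1/(n+1)$, and conditioning on this event gives the law of a fold. Hence any bounded number of w.h.p. estimates hold for all folds at once, except with probability $O(n^{-2})$.

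Bernstein's inequality in Hilbert space [14] gives, for fixed vectors $a_j$ and with probability at least $1-n^{-6}$,

$$\Big\|\sum_j\xi_ja_j\Big\|\lesssim\Big(\frac{\log n}t\sum_j\|a_j\|^2\Big)^{1/2}+\log n\,\max_j\|a_j\|.\tag{5}$$

**Lemma 1.** *Let $m\le r$, and let the fixed functions $F_j:\mathbb R^m\to\mathbb R$ vanish at $0$ and be 1-Lipschitz in each variable. W.h.p.:*

*(a) $\big|\frac1n\sum_j\xi_jF_j(v_1(j),\dots,v_m(j))\,w(j)\big|\lesssim\theta$ for all $v_1,\dots,v_m,w$ of $L$-norm at most $1$;*

*(b) $\big|\frac1n\sum_j\xi_j|v(j)|\big|\lesssim\theta\sqrt\lambda\|v\|_\kappa$ for all $v$.*

**Proof.** We chain with sup-norm covers, as in [15]. Let

$$D^2=\frac1n\sum_j\xi_j^2+\sup_{\|w\|_L\le1}\frac1n\sum_j\xi_j^2w(j)^2\le1+M .$$

The supremum is the norm of a sum of independent positive semidefinite matrices, each of norm at most $1/(n\lambda)$. The expected sum has norm at most $M/(t-1)$. By the matrix Chernoff bound [16], the supremum exceeds $e^2M/(t-1)$ with probability at most $n\exp(-n\lambda/t)$. The first term is treated in the same way. By (3), $\|D\|_{L^p}\lesssim t^{-1/2}$ for $p=\log n$.

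In (b) we may assume $\|v\|_\kappa=\lambda^{-1/2}$. All functions in (a) and (b) then lie in the $\kappa$-ball of radius $\lambda^{-1/2}$. By the dual Sudakov inequality [17], the logarithm of its $\delta$-covering number in $\|\cdot\|_\infty$ is $O(\log n/(\lambda\delta^2))$.

Symmetrize with independent signs and condition on $\xi$. If every function moves by at most $\delta$ in $\|\cdot\|_\infty$, the vector of summands moves by at most $2m\delta D$ in $\|\cdot\|_2$. For (a), this follows by writing the change in $F_jw$ as $(F_j-\tilde F_j)w+\tilde F_j(w-\tilde w)$ and using $|\tilde F_j|\le\sum_q|\tilde v_q(j)|$. Dudley's bound, truncated at $\delta=n^{-1/2}$, shows that the conditional expected supremum is

$$\lesssim\frac D{\sqrt n}\Big(1+\int_{n^{-1/2}}^{2\lambda^{-1/2}}\sqrt{\frac{\log n}\lambda}\,\frac{d\delta}\delta\Big)\lesssim\frac{D\log^{3/2}n}{\sqrt{n\lambda}} .$$

By the Kahane–Khintchine inequality [17], passing to the $L^p$ norm costs a factor $O(\sqrt p)$. Both suprema therefore have $L^p$ norm $O(\theta)$, and Markov's inequality finishes the proof. □

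Part (a) gives $|\frac1n\sum_j\xi_jw(j)^2|\lesssim\theta\|w\|_L^2$. Since $t\theta\le1$,

$$\frac1l\sum_{j\in\mathcal S_i}w(j)^2=\|w\|_2^2-\frac{t-1}n\sum_j\xi_jw(j)^2\lesssim\|w\|_L^2.\tag{6}$$

So an error $\varepsilon$ in $L$-norm changes the validation error of a fold by $O(\varepsilon)$.

Let $c_m(j)=\ell_j^{(m+1)}(0)/m!$. By (2), $u_1=G[\xi c_0]$. Thus $u_1(j)=\sum_{j'}\Gamma_{jj'}\xi_{j'}$, where $\Gamma_{jj'}=-\frac1nc_0(j')\langle\Phi_j,L^{-1}\Phi_{j'}\rangle_\kappa$. Define

$$\mathbf q=\frac1n\sum_{j\ne j'}\xi_j\xi_{j'}\,c_1(j)\Gamma_{jj'}\Phi_j .$$

**Lemma 2.** *W.h.p., $\|u_1\|_L+\|u_1\|_\infty\lesssim\theta$ and $\|\mathbf q\|_\kappa\lesssim\theta^2\sqrt\lambda$.*

**Proof.** For $\|u_1\|_L$, use (5) with $a_j=\frac1nc_0(j)L^{-1/2}\Phi_j$. Next,

$$|\Gamma_{jj'}|\lesssim\frac1{n\lambda},\qquad\sum_{j'}\Gamma_{jj'}^2\lesssim\frac1n\|L^{-1}\Phi_j\|_L^2\le\frac1{n\lambda},$$

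so (5) and a union bound control $\|u_1\|_\infty$.

By decoupling [18], tail probabilities of $\|\mathbf q\|_\kappa$ are bounded, up to universal constants in the level and in the probability, by those obtained when $\xi_{j'}$ is replaced by an independent copy $\xi'_{j'}$. By (5), all sums $\sum_{j'\ne j}\Gamma_{jj'}\xi'_{j'}$ are $O(\theta)$. A second use of (5), conditionally on $\xi'$, gives the bound $O(\theta(tn)^{-1/2}\log n)$, which is $O(\theta^2\sqrt\lambda)$. □

**Step 1: Size of the terms.** Consider the expressions

$$G[c_mu_{s_1}\cdots u_{s_m}]\quad(m\ge2),\qquad G[\xi c_mu_{s_1}\cdots u_{s_m}]\quad(m\ge1),$$

with $m,s_q\le r$. We call them monomials of order $\sum s_q$ and $1+\sum s_q$, respectively. By (2), for $2\le s\le r$ the term $u_s$ is the sum of all monomials of order $s$.

Put $p_{2m}=\beta^m$ and $p_{2m+1}=\theta\beta^m$. Then $p_sp_{s'}\le p_{s+s'}$ and $\theta^2p_{s-2}=\sqrt\lambda\,p_s$. We show by induction that every monomial of order $s$ has $L$-norm $O(\sqrt\lambda\,p_s)$. Together with Lemma 2, this gives

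$$\|u_s\|_L\lesssim\sqrt\lambda\,p_s\quad(s\ge2),\qquad\|u_s\|_\infty\lesssim p_s\quad(s\ge1).\tag{7}$$

For a monomial without $\xi$, use (4). If some $s_q\ge2$, bound that factor in $\|\cdot\|_2$ and the others in $\|\cdot\|_\infty$. If all $s_q=1$, the bound is $\theta^s\le\sqrt\lambda\,p_s$.

For a monomial with $\xi$, let $a_q=\theta$ if $s_q=1$ and $a_q=\sqrt\lambda\,p_{s_q}$ otherwise. By induction there is a constant $K$ with $\|u_{s_q}\|_L\le Ka_q$ and $\|u_{s_q}\|_\infty\le Kp_{s_q}$. Let $F_j(v_1,\dots,v_m)$ be $c_m(j)$ times the product of the numbers $Ka_qv_q$, each clipped to $[-Kp_{s_q},Kp_{s_q}]$. This function is deterministic, and its Lipschitz constant in $v_q$ is

$$\lesssim a_q\prod_{q'\ne q}p_{s_{q'}}\le\sqrt\lambda\,p_s/\theta .$$

Lemma 1(a) at $v_q=u_{s_q}/(Ka_q)$, together with (4), completes the induction.

**Step 2: The first order.** The function $u^*$ minimizes

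$$J(u)=\lambda\|\hat f+u\|_\kappa^2+\frac1n\sum_j(1+\xi_j)\ell_j(u(j)),$$

whose gradient is $\nabla J(u)=L(u-T_1(u))$. Let $e=u^*-u_1$ and $X=\sqrt\lambda\|e\|_\kappa$. Let $e_{\rm va}$ and $e_{\rm tr}$ be the means of $|e(j)|$ over the fold and over its complement. By Lemma 1(b),

$$|e_{\rm va}-e_{\rm tr}|=t\,\Big|\frac1n\sum_j\xi_j|e(j)|\Big|\lesssim X .$$

We have

$$\nabla J(u_1)=\frac1n\sum_j\Big[(1+\xi_j)N_j(u_1(j))+\xi_j^2c_1(j)\Gamma_{jj}\Big]\Phi_j+\mathbf q .$$

Here $|N_j(u_1(j))|\lesssim\theta^2$ and $\frac1n\sum_j\xi_j^2|e(j)|\le(e_{\rm va}+e_{\rm tr})/t$. Therefore $|\langle\nabla J(u_1),e\rangle_\kappa|\lesssim\theta^2(X+e_{\rm tr})$.

Let $H(s)=s^2/(1+s)$, which is convex for $s\ge0$. Regularity and convexity give $(\ell_j'(a+s)-\ell_j'(a))s\ge H(|s|)/(2M)$ for $|a|\le1/2$ and all real $s$. By Jensen's inequality,

$$\langle\nabla J(u^*)-\nabla J(u_1),e\rangle_\kappa\gtrsim X^2+H(e_{\rm tr})\gtrsim H(X+e_{\rm tr}).$$

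Since $\nabla J(u^*)=0$, the number $Z=X+e_{\rm tr}$ satisfies $Z/(1+Z)\lesssim\theta^2$. As $\theta\to0$, this gives $Z\lesssim\theta^2$. Hence $e_{\rm va}\lesssim\theta^2$, which proves the case $r=1$.

**Step 3: Small $\beta$.** Let $r\ge2$ and $\beta\le\beta_0$, where $\beta_0$ is a small constant. Put $\bar u=u_1+\dots+u_r$. By (7), $\|\bar u-u_1\|_2\lesssim\theta^2$ and $\|\bar u-u_1\|_\infty\lesssim\beta$, so $\|\bar u\|_\infty\le1/2$.

Expand each $\ell_j'$ to degree $r$. Then $T_1(\bar u)-\bar u$ is the sum of the monomials of order greater than $r$, plus a term of $L$-norm

$$\lesssim\|\bar u^{r+1}\|_2\lesssim\theta^{r+1}+\theta^2\beta^r\le\sqrt\lambda\,(p_{r+1}+p_{2r+2}).$$

Since $p_{s+2}\le p_s$,

$$\|T_1(\bar u)-\bar u\|_L\lesssim\sqrt\lambda\,(p_{r+1}+p_{r+2})\lesssim\varepsilon:=\theta^2\beta^{k-1}(\theta+\beta).$$

We conclude by local strong convexity, as in [7]. On the ball $\|u-\bar u\|_L\le\sqrt\lambda/2$ we have $\|u\|_\infty\le1$. There the Hessian form of $J$ is at least

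$$2\lambda\|w\|_\kappa^2+\frac1{Mn}\sum_j(1+\xi_j)w(j)^2\ge\big(M^{-2}-O(\theta)\big)\|w\|_L^2 .$$

So $J>J(\bar u)$ on the $L$-sphere of radius $C'\varepsilon$ about $\bar u$, for a suitable constant $C'$. This sphere lies in the ball when $\beta_0$ is small, because $\varepsilon\lesssim\sqrt\lambda\,\beta$. By convexity, $\|u^*-\bar u\|_L\lesssim\varepsilon$, and (6) gives the claim.

**Step 4: Large $\beta$.** If $\beta>\beta_0$, then (7) gives $\sum_{s=2}^r\|u_s\|_L\lesssim\theta^2\beta^{k-1}$. Combining this with Step 2 and (6) finishes the proof. □

## Appendix B: Proof of Theorem 2

The hypotheses give $t\theta\to0$, $\theta=o(b)$ and $\lambda\le n^{-1/2}$. The estimates below are uniform over leaves and folds, and hold with probability tending to one.

**Step 1: Properties of the loss.** Put $g=-\varphi'$ and write $V(y,u)=\psi(yu)$. For $\omega\ge0$, let $\Pi(x,\omega)$ be the proximal map, that is, the solution of $\Pi=x+\omega g(\Pi)$. It is analytic, and

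$$\Pi_x=\frac1{1-\omega g'(\Pi)}\in(0,1],\qquad\Pi_\omega=g(\Pi)\Pi_x,\qquad|g(\Pi)|\le|g(x)| .$$

Choose $\tau_*\in(0,1)$ with $g>0$ on $[0,\tau_*]$. For $\tau\in(0,\tau_*)$ put $h(\tau)=\tau/g(\tau)$, so that $\Pi(0,h(\tau))=\tau$. Define

$$A(\tau)=\Pi_x(0,h(\tau))=\frac g{g-\tau g'},\qquad P(\tau)=\frac{\psi'A}g,\qquad Q(\tau)=-\frac{\Pi_{\omega\omega}(0,h(\tau))}{g(\tau)} .$$

The function $P$ is not constant. For the hinge loss, $(1/P)'=\tau g''\not\equiv0$. For $V=\ell$, we have $P=-A>-1$ and $P(0+)=-1$.

Nor is $Q$ constant. Otherwise it equals $Q_0=Q(0+)=-2g'(0)>0$. By analyticity, the positive increasing function $\pi=\Pi(0,\cdot)$ then satisfies $\omega\pi''=-Q_0\pi$ on $(0,\infty)$. Thus $\pi''\le-Q_0\pi(1)/\omega$ for $\omega\ge1$, which forces $\pi'\to-\infty$, a contradiction.

Since $P$ and $Q$ are analytic, we can fix $\tau_1,\tau_2$ for which $\Delta P=P(\tau_2)-P(\tau_1)$ and $\Delta Q=Q(\tau_2)-Q(\tau_1)$ are both nonzero.

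Finally, let $Y=\Pi(\cdot,1)$. Its derivative is bounded and not constant, so $Y$ is not a polynomial. For $m\ge3$, $Y^{(m)}$ takes both signs. Otherwise $Y^{(m-1)}$ would be monotone and not identically zero, so it would have a nonzero limit at $+\infty$ or $-\infty$, making $Y'$ unbounded.

**Step 2: The distribution.** The construction has parameters $\mu\in(0,1]$ and $s_0\in\mathbb R$, which Step 7 chooses from a fixed finite set. Put

$$\tau_0=Y(s_0),\qquad\sigma_\mu=1+\mu^2\sum_{m=1}^2\frac{1-A(\tau_m)}{\tau_m^2},\qquad d=\Big\lceil\frac1{2\lambda(h(\tau_1)+h(\tau_2))}\Big\rceil .$$

The distribution is supported on sites $a=0,\dots,2d$ in $\mathbb R^{2d}$. The hub $a=0$ is the origin, with label $+1$ and probability $2\lambda\sigma_\mu$. Leaf $a\ge1$ is the point $\sqrt{2\log(1/\rho_a)}\,\mathbf e_a$, where

- for $a\le d$: $y_a=+1$, $\tau(a)=\tau_1$ and $\rho_a=\mu/(\tau_1\sqrt d)$;
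- for $a>d$: $y_a=-1$, $\tau(a)=\tau_2$ and $\rho_a=\nu\mu/(\tau_2\sqrt d)$.

The number $\nu\in[1/2,2]$ is set in Step 3. The leaves share the remaining probability in proportion to $h(\tau(a))$, so leaf $a$ has probability $(1+o(1))2\lambda h(\tau(a))$.

The kernel equals $\rho_a$ between the hub and leaf $a$, and $\rho_a\rho_{a'}$ between distinct leaves. Hence the minimum norm function with values $f_a$ at the sites has squared norm

$$f_0^2+\sum_{a\ge1}\frac{(f_a-\rho_af_0)^2}{1-\rho_a^2}.$$

Let $m_a$ be the number of observations at site $a$, and let $\zeta_a$ be the mean of their $\xi_j$. Put $\gamma_0=m_0/(2n\lambda)$, and $\gamma_a=(1-\rho_a^2)m_a/(2n\lambda)$ for the leaves. The stationarity equations for $f_{\mathbb P_z}$ are

$$f_a=y_a\Pi\big(y_a\rho_af_0,\ \gamma_a(1+z\zeta_a)\big)\qquad(a\ge1),\tag{8}$$

$$\mathcal E(f_0,z):=f_0-\gamma_0(1+z\zeta_0)g(f_0)-\sum_{a\ge1}\frac{\rho_a(f_a-\rho_af_0)}{1-\rho_a^2}=0,\tag{9}$$

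where (8) is substituted into (9). For $z\in[0,1]$ and real $f_0$, we have $\partial\mathcal E/\partial f_0\ge1$.

**Step 3: The full-data fit.** By Chernoff's bound, $\gamma_0\to\sigma_\mu$ and $\gamma_a\to h(\tau(a))$. The convergence also holds in mean, and $\Pi$ is Lipschitz on $[-1,1]\times[0,\infty)$. So, uniformly in $\nu$,

$$\mathbb E\,\mathcal E(\tau_0,0)=\mu\sqrt d\,(\nu-1+o(1)).$$

By continuity, we can choose $\nu=1+o(1)$ so that this expectation is zero.

Replacing one observation changes the sum in (9) by $O(\sqrt\lambda/(n\lambda))$. By the Efron–Stein inequality, the variance of that sum is $O(1/(n\lambda))$. Thus $\mathcal E(\tau_0,0)\to0$, which gives $\hat f_0\to\tau_0$ and $y_a\hat f_a\to\tau(a)$. The fitted values are bounded, so the fit is regular.

**Step 4: Reduction to one equation.** Condition on the sample, and define

$$U_a(x,w)=y_a\Pi\big(y_a(\rho_a\hat f_0+x),\ \gamma_a(1+w)\big)-\hat f_a .$$

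If the hub moves by $v$, then leaf $a$ moves by $U_a(\rho_av,z\zeta_a)$. The functions $U_a$ are analytic and uniformly bounded on a fixed complex neighborhood of the origin, where

$$U_a(x,w)=A_ax+A_a'w+A_a''w^2+O(|x|^2+|xw|+|w|^3).$$

Here $A_a\to A(\tau(a))$ and $2A_a''/\gamma_a\to-y_a\tau(a)Q(\tau(a))$. Put

$$\sigma=1+\sum_{a\ge1}\frac{\rho_a^2(1-A_a)}{1-\rho_a^2}\to\sigma_\mu,\qquad B=\frac1\sigma\sum_{a\ge1}\frac{\rho_aA_a''\zeta_a^2}{1-\rho_a^2},$$

$$\Psi(v)=v-\frac{\gamma_0}\sigma\big(g(\hat f_0+v)-g(\hat f_0)\big).$$

In the independent model of Appendix A, the $\zeta_a$ are independent with variance $1/((t-1)m_a)$. By (5), w.h.p.

$$\max_a|\zeta_a|\lesssim\eta\sqrt{\log n},\qquad\Big|\sum_{a\ge1}\frac{\rho_aA_a'\zeta_a}{1-\rho_a^2}\Big|\lesssim\theta .$$

Truncating each $\zeta_a^2$ at $O(\eta^2\log n)$ changes its mean by $O(n^{-6})$. Hoeffding's inequality then gives $|B-\mathbb EB|\lesssim\eta^2\log^{3/2}n=o(b)$ w.h.p. Computing the mean, we find that for all folds

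$$B=(1+o(1))\bar B,\qquad\bar B=\frac{\mu\sqrt d\,\Delta Q}{4\sigma_\mu(t-1)n\lambda}.$$

The number $\bar B$ is deterministic, does not depend on $s_0$, and satisfies $|\bar B|\asymp\mu b$ uniformly in $\mu$.

Substituting the expansion of $U_a$ into (9) gives

$$\Big|\frac{\mathcal E(\hat f_0+v,z)}\sigma-\Psi(v)+Bz^2\Big|\lesssim\theta|z|\big(1+|v|+|g(\hat f_0+v)|+b|z|^2\big)+\sqrt\lambda|v|^2.\tag{10}$$

This holds when $\sqrt\lambda|v|$ and $\theta|z|$ are small, and $v$ is either real or in the disc chosen next.

**Step 5: The Taylor coefficients.** Choose $v_0>0$ such that $g$ is analytic with $\operatorname{Re}g'<0$ on $|u-\tau_0|\le2v_0$. Then $|\Psi(v)-\Psi(v')|\ge|v-v'|$ on the disc $|v|\le v_0$. The inverse $W(s)=\sum_{m\ge1}w_ms^m$ of $\Psi$ is analytic and bounded by $v_0$ for $|s|<v_0$, and $w_m\to Y^{(m)}(s_0)/m!$. We also write $W$ for the inverse of $\Psi$ on $\mathbb R$.

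Let $R=(v_0/(2|B|))^{1/2}$. For $|z|\le R$ and $|v|\le v_0$, the right side of (10) is $O(\theta R)$, and $\theta R\asymp\lambda^{1/4}\log^2n\to0$. By Rouché's theorem, (9) has a unique root $\hat f_0+v(z)$ with $|v(z)|<v_0$. It is analytic in $z$, it agrees with the fit for real $z$ near $0$, and $v(z)=W(Bz^2)+O(\theta R)$.

The displacement at site $a$ is therefore

$$U_a(0,z\zeta_a)+\rho_aA_a\big(W(Bz^2)+E_a(z)\big),\tag{11}$$

where $E_a$ is analytic and $O(\theta R)$ on $|z|\le R$. For the hub, we read $U_0=0$ and $\rho_0A_0=1$. By Cauchy's estimate, the coefficient of $z^s$ in $E_a$ is $O(\theta R^{1-s})$.

**Step 6: The prediction error.** Let $e_a$ be the refitted value at site $a$ minus its order $r$ approximation. Put

$$b_*=b^k\min\{1,b\},\qquad\mathcal R=W(B)-\sum_{m=1}^kw_mB^m .$$

We claim that if $|B|\le v_0/8$ or $b\ge1$, then

$$e_a=\rho_aA_a\big(\mathcal R+o(b_*)\big).\tag{12}$$

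In both cases, the first term of (11) has Taylor remainder

$$O\big((\eta\sqrt{\log n})^{r+1}\big)=O(\eta^2\theta^k)=o(\sqrt\lambda\,b_*)$$

at $z=1$.

If $|B|\le v_0/8$, then $R\ge2$ and $b$ is bounded. The root $v(1)$ is real by uniqueness, so it gives the refit. The Taylor remainder of $E_a$ at $1$ is $O(\theta R^{-r})=O(\theta b^k)=o(b_*)$, and (12) follows.

If $b\ge1$, the coefficients of $E_a$ up to order $r$ are $O(\theta b^k)=o(b_*)$. It remains to locate the refit. At $v=W(B)$, monotonicity of $g$ gives

$$|v|+\frac{\gamma_0}\sigma\big|g(\hat f_0+v)-g(\hat f_0)\big|=|B|.\tag{13}$$

So (10) gives $\mathcal E(\hat f_0+v,1)=o(b)$. Since $\partial\mathcal E/\partial f_0\ge1$, the hub moves by $W(B)+o(b)$. As $\sqrt\lambda\,b=\eta^2\to0$, leaf $a$ moves by $U_a(0,\zeta_a)+\rho_aA_a(W(B)+o(b))$. This proves (12). In both cases the refitted margin at leaf $a$ tends to $\tau(a)$.

**Step 7: Choice of parameters.** Let $b_1$ be a large constant.

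(i) Suppose $b\ge b_1$ and $k\ge2$. Take $\mu=1$, and choose $s_0$ with $\Delta P\,(\Delta Q)^kY^{(k)}(s_0)<0$. For $k\ge3$ this is possible by Step 1. For $k=2$, choose $Y''(s_0)\ne0$ and exchange $\tau_1$ and $\tau_2$ if necessary. Since $|W(B)|\le|B|$, we have $\mathcal R=-w_kB^k(1+O(1/b))$. Hence $\Delta P\cdot\mathcal R\asymp b^k$, with positive sign.

(ii) Suppose $b\ge b_1$ and $k=1$. Take $\mu=1$. By (13), $\gamma_0/\sigma\to1$ and the Lipschitz property of $Y$, we have $W(B)=Y(\bar B)+o(b)+O(1)$. Thus

$$\mathcal R=Y(\bar B)-Y'(s_0)\bar B+o(b)+O(1).$$

Fix two values of $s_0$ at which $Y'$ differs. For each $n$, one of them gives $|\mathcal R|\asymp b$.

(iii) Suppose $b<b_1$. Choose $s_0$ with $Y^{(k+1)}(s_0)\ne0$. Then choose the constant $\mu$ so small that $|B|\le v_0/8$ and the leading term dominates in $\mathcal R=w_{k+1}B^{k+1}(1+O(|B|))$.

In every case $|\mathcal R|\asymp b_*$, and $\mathcal R$ has the same sign for all folds.

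**Step 8: The validation error.** Site $a$ makes up the fraction $\frac{m_a}n(1-(t-1)\zeta_a)$ of a fold. For a leaf this is $(1+o(1))2\lambda h(\tau(a))$. For the hub it is $O(\lambda)$, so the hub contributes only $O(\lambda|\mathcal R|)$ to the discrepancy.

Linearize $V$ at the refitted values of the leaves. By (12), the linear part of the approximate minus the exact validation error is

$$-\sum_{a\ge1}2\lambda h(\tau(a))\,y_a\psi'(\tau(a))\,\rho_aA_a\mathcal R\,(1+o(1))=2\lambda\mu\sqrt d\,(\Delta P+o(1))\,\mathcal R.\tag{14}$$

In cases (ii) and (iii), $e_a\to0$ at the leaves, so the mean value theorem shows that the actual difference also has the form (14). In case (i), (14) is positive, and it is a lower bound because $V$ is convex. Averaging over the folds gives

$$|\mathrm{BIF}_t^r-\mathrm{CV}_t|\gtrsim\sqrt\lambda\,b_*=\eta^2b^{k-1}\min\{1,b\}.\qquad\square$$

## Appendix C: Proof of Theorem 3

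Since $b\to\infty$, the hypotheses of Theorem 2 hold for large $n$. Use the distribution of Appendix B with $\mu=1$ and $s_0=0$, and put $K=|\tau_0|+2$. Let $\chi$ be a smooth convex function that vanishes on $[-K,K]$ and has $\chi''=1$ outside $[-K-1,K+1]$. Define $\tilde\ell(y,u)=\ell(y,u)+\chi(yu)$. The two losses agree within distance $1$ of all fitted values, so they have the same regular fit and the same BIFs.

For the logistic loss $g$ is bounded, so by Step 6 the hub moves by $B+o(b)$. For $\tilde\ell$, equation (9) at $z=1$ gains the nondecreasing term $\gamma_0(1+\zeta_0)\chi'(f_0)$, where $\chi'(u)=u+O(1)$. By (10), the modified left side is $o(b)$ at $f_0=\hat f_0+B/2$, so its root is $\hat f_0+B/2+o(b)$. At this root, the leaf margins given by (8) tend to $\tau(a)$, where $\chi$ vanishes. All stationarity equations for $\tilde\ell$ therefore hold.

The two refits differ at site $a$ by $(1+o(1))\rho_aA_aB/2$, which tends to zero at the leaves. Step 8, with $B/2$ in place of $\mathcal R$, shows that the CV errors differ by an amount of order $\sqrt\lambda\,b=\eta^2$. □

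## Appendix D: Proof of Theorem 4

We have

$$T_1(v)-T_1(v')=G\big[(1+\xi)(N(v)-N(v'))\big]+G\big[\xi c_1(v-v')\big].$$

On $[-a,a]$, each $N_j$ has Lipschitz constant at most $M\min\{1,a\}$. By (4) and Lemma 1(a),

$$\|T_1(v)-T_1(v')\|_L\lesssim\min\{1,\ \theta+\|v\|_\infty+\|v'\|_\infty\}\,\|v-v'\|_L .$$

Since $v_0=0$ and $v_1=u_1$, Lemma 2 gives $\|v_2-v_1\|_L\lesssim\theta^2$. By induction, for $1\le s\le r$,

$$\|v_s-u_1\|_L\lesssim\theta^2,\qquad\|v_s\|_\infty\lesssim\theta+\beta,\qquad\|T_1(v_s)-v_s\|_L\lesssim\theta^2\min\{1,\theta+\beta\}^{s-1}.$$

If $\beta$ is below a small constant, the convexity argument in Step 3 of Appendix A gives $\|u^*-v_r\|_L\lesssim\|T_1(v_r)-v_r\|_L$. Otherwise, combine $\|v_r-u_1\|_L\lesssim\theta^2$ with Step 2 of Appendix A. In both cases (6) gives the bound.

For a quadratic loss, $N=0$. Then $T_1$ is affine with Lipschitz constant $O(\theta)$, and $u_{s+1}=G[\xi c_1u_s]$. Hence $v_r=u_1+\dots+u_r$ and $\|u^*-v_r\|_L\lesssim\theta^{r+1}$. □
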